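# Minimum Communication per Iteration of Linear Distributed Solvers for Equations with Laplacian Sparse Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many scalars a network of agents must exchange in each iteration to solve $Ax=b$ with a Laplacian sparse matrix. We consider linear time-invariant algorithms in which each agent uses only its own rows and learns the unknowns occurring in them. The algorithm must converge, with no exponentially growing mode, for every nonsingular $A$. We prove that, for scalar states, each agent must receive more scalars than it has neighbors. Hence one scalar per link and direction is insufficient on every connected graph. For states of dimension $d$, under exponential stability and a mild continuity condition, an agent with $n$ neighbors must receive $d(n+1)$ scalars. We also propose an algorithm that superposes gradients on circulating estimates and, when tuned, converges at an accelerated rate. Under the same conditions, our bounds give the exact minimum on trees, cacti, complete graphs, band graphs and triangulated surfaces, and on every graph if two-hop links are allowed. In the last case, the minimum for scalar states is the number of entries in the sparsity pattern of $A$.

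Keywords: distributed method, linear equations, communication lower bound, multi-agent system

## 1. Introduction

In many networked systems, each agent owns a few equations of a system $Ax=b$, and these involve only its own state and the states of its neighbors. Wang, Gao, Yu, Ren, Lian and Wu [1] call such a matrix Laplacian sparse. For scalar states, their gradient-based algorithm solves every consistent system of this kind with two scalars per link, direction and iteration. The Jacobi method sends only one scalar, but it needs an assumption such as diagonal dominance. It is therefore natural to ask whether the second scalar is necessary, and what the least possible communication is.

Several works reduce communication by construction. The algorithm in [2] transmits estimates of the whole solution, and [3] exploits sparsity to shorten them. A separate communication graph for each variable is designed in [4, 5], and [6] optimizes such graphs within consensus ADMM. The algorithms in [7, 8] obtain short messages by spreading a vector over time. Short messages also suffice in [9] under generalized diagonal dominance. Known lower bounds concern the total number of bits [10, 11] or of matrix-vector products [12]. They do not determine the size of the messages in a fixed iteration.

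The closest earlier work is in mathematical economics. It is known from [13, 14, 15] that a locally stable adjustment process can need a larger message space than the mere description of an equilibrium. The idea that stability costs extra messages belongs to that literature, and we claim no novelty for two agents with scalar states. We are not aware of earlier sharp bounds for networks or for block states.

In this paper, we prove lower bounds for linear algorithms with arbitrary memory and any number of rounds per iteration. Let the graph have $M$ vertices and edge set $E$, and let each state have dimension $d$. The gradient-based algorithm of [1] sends $4d|E|$ scalars per iteration. Within the class of regular algorithms (Definition 3), which contains both algorithms of [1], we obtain the following results.

- On trees and triangle-free cacti, $4d|E|$ is the minimum.
- On complete graphs, band graphs of half-bandwidth at least two and triangulated surfaces, the minimum is $d(2|E|+M)$. The same holds on every graph if two-hop links are allowed.
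- A single algorithm attains all of these minima. When tuned, it needs $O(\sigma^{-1})$ iterations per digit asymptotically, where $\sigma$ is the least nonzero singular value of the row-scaled matrix. The algorithms of [1] need $\Omega(\sigma^{-2})$ on the same scaled nonsingular system.

The lower bounds come from the sign of a determinant for scalar states and from the homology of the rotation group for blocks and cycles.

Section 2 collects preliminaries and Section 3 defines the model. Section 4 presents the bounds and the algorithm, which Section 5 compares with [1]. Section 6 concludes, and Section 7 proves the lower bounds.

## 2. Preliminaries

### 2.1. Graph Theory

Let $\mathcal G=(V,E)$ be a connected undirected graph with $M\ge2$ vertices, neighbor sets $N_i$ and maximum degree $\Delta$. A *block* of $\mathcal G$ is a bridge or a maximal 2-connected subgraph. The blocks partition $E$, and the blocks containing $i$ correspond bijectively to the components of $\mathcal G-i$. A *cactus* is a connected graph whose blocks are edges or cycles. A graph is *locally traceable* if the neighbors of each vertex induce a subgraph with a Hamiltonian path. A single vertex counts as a path.

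### 2.2. Laplacian Sparse Matrix

**Definition 1** ([1])**.** *A real matrix $A$ with $d\times d$ blocks $A_{ij}$, $i,j\in V$, is Laplacian sparse if $A_{ij}=0$ whenever $j\notin N_i\cup\{i\}$.*

As in [1], $A^{(i)}$ consists of the blocks $A_{ij}$ with $j\in N_i\cup\{i\}$. The vector $x^{(i)}$ consists of the $i$-th agent's estimates $x^{(i)}_j$ of the corresponding parts of $x$. Norms are Euclidean or spectral, and $\rho(\cdot)$ is the spectral radius.

### 2.3. Reflections

For a unit vector $v\in\mathbb R^\kappa$, let $R_v=I-2vv^T$. This is a continuous function of $\pm v\in\mathbb{RP}^{\kappa-1}$. We use the following facts from [16, Section 3.D].

- The group $SO(n)$ has a cell structure with one 0-cell and cells $e^{i_1}\cdots e^{i_h}$, $n>i_1>\dots>i_h>0$. Its cellular boundary maps vanish modulo 2.
- The subgroup $SO(m)$ consists of the 0-cell and the cells with $i_1<m$.
- The map $v\mapsto\operatorname{diag}(R_vR_{e_1},I)$ embeds $\mathbb{RP}^{\kappa-1}$ as a subcomplex with top cell $e^{\kappa-1}$.

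**Lemma 1.** *Let $\kappa\ge2$, let $W:\mathbb{RP}^{\kappa-1}\to GL_m(\mathbb R)$ be continuous, and let $\Lambda_1,\Lambda_2\in GL_n(\mathbb R)$. If $v\mapsto\operatorname{diag}(R_v,I)$ and $v\mapsto\Lambda_1\operatorname{diag}(W(v),I)\Lambda_2$ are homotopic in $GL_n(\mathbb R)$, then $m\ge\kappa$.*

*Proof.* Suppose that $m<\kappa$. Replace every map $f$ in the homotopy by $f(v)f(e_1)^{-1}$, which has positive determinant. The two ends become $\operatorname{diag}(R_vR_{e_1},I)$ and $\Lambda_1\operatorname{diag}(W(v)W(e_1)^{-1},I)\Lambda_1^{-1}$.

Negating the last column of $\Lambda_1$ does not change the second map. We may thus assume $\det\Lambda_1>0$ and deform $\Lambda_1$ to $I$. Taking orthogonal polar factors, we find that the embedding above is homotopic in $SO(n)$ to a map into $SO(m)$. Hence the class of $e^{\kappa-1}$ lies in the image of $H_{\kappa-1}(SO(m);\mathbb Z_2)$. This is impossible, because the cells form a basis of the homology and $e^{\kappa-1}$ is not a cell of $SO(m)$. □

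## 3. Problem Formulation

**Assumption 1.** *The agents communicate over a fixed undirected graph $\mathcal H$ on $V$ that contains $\mathcal G$. The $i$-th agent knows $A^{(i)}$, $b_i$ and the two graphs.*

The main case is $\mathcal H=\mathcal G$.

**Definition 2** (Linear algorithm)**.** *A linear algorithm has a fixed finite list of scalar messages. Each message has a round number, a sender and a receiver, the last two being adjacent in $\mathcal H$. If $u_i(k)$ and $m_i(k)$ are the vectors that the $i$-th agent receives and sends in iteration $k$, then*

$$
\begin{aligned}
m_i(k)&=C_i\xi_i(k)+D_iu_i(k)+J_ib_i,\\
\xi_i(k+1)&=F_i\xi_i(k)+G_iu_i(k)+K_ib_i,\qquad \xi_i(0)=Z_ib_i,\\
x^{(i)}(k)&=O_i\xi_i(k).
\end{aligned}\tag{1}
$$

*Through $D_i$, a message depends only on messages of earlier rounds. The finite dimension of $\xi_i$ and the real matrices in (1) are arbitrary functions of $i$ and $A^{(i)}$. The cost of the algorithm is the number of messages in the list.*

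Order the messages by rounds and assemble the local matrices into $F,G,C,D$. Then $D$ is strictly lower triangular, and the iteration matrix of the stacked internal state is

$$\mathcal F=F+G(I-D)^{-1}C.$$

**Definition 3.** *A linear algorithm is* universal *if, for every nonsingular Laplacian sparse $A$ and every $b$, we have $\rho(\mathcal F)\le1$ and each $x^{(i)}(k)$ converges to the corresponding parts of $A^{-1}b$. It is* regular *if, in addition,*

1) *$\rho(\mathcal F)<1$ for every such $A$;*
2) *for each agent, there is a nonempty open set of matrices $A^{(i)}$ on which the dimension of $\xi_i$ is constant and the matrices in (1) are continuous.*

**Remark 1.** The approximated Newton-based algorithm of [1] is regular. So is the gradient-based one, once the agents normalize their equations and use a small step size depending only on $\mathcal G$. A linear algorithm with periodic coefficients fits Definition 2 if one period is counted as one iteration, so cyclic transmission of entries does not lower the cost. Nonlinear algorithms, which may transmit the coefficients themselves, are outside the model.

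**Example 1.** Consider $x_1=ax_2+b_1$ and $x_2=a'x_1+b_2$. Suppose that a stable algorithm solves this system while the first agent receives one scalar. The computation in Section 7 gives

$$\det(I-\mathcal F)=f(a)\,g(a')\,(1-aa')$$

for some functions $f$ and $g$. Stability makes the left side positive. Yet the product of the right sides over $a\in\{0,2\}$ and $a'\in\{0,1\}$ cannot be positive. The algorithms of [1] avoid this obstruction because the Hessian of their penalty function has determinant $(\det A)^2$.

## 4. Communication-optimal Algorithms

### 4.1. Lower Bounds

Every component of $\mathcal H-i$ meets $N_i$, because $\mathcal G$ is connected.

**Theorem 1.** *Let $B$ be a component of $\mathcal H-i$ and let $n_B=|N_i\cap B|$. In each iteration, the $i$-th agent receives from $B$*

1) *at least $dn_B+1$ scalars if the algorithm is universal;*
2) *at least $d(n_B+1)$ scalars if the algorithm is regular.*

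When $\mathcal H=\mathcal G$, every agent therefore has an incoming link that carries more than $d$ scalars. In particular, for $d=1$, the link width of two achieved in [1] is the least possible on every connected graph.

Cycles force more communication than Theorem 1 shows.

**Theorem 2.** *Let $\mathcal H=\mathcal G$, and let a block of $\mathcal G$ be a cycle of length $\ell\ge4$. A regular algorithm sends at least $4d\ell$ scalars per iteration over the edges of this cycle.*

One might hope to save the second scalar by first exchanging coefficients with nearby agents. This fails on the interior edges of a tree.

**Theorem 3.** *Let $d=1$ and let $\mathcal H=\mathcal G$ be a tree. Allow the matrices in (1) to depend on the rows of $A$ of all agents within distance $L$. Suppose that the edge $(i,j)$ is the middle edge of a path with $2L+1$ edges. Then a universal algorithm sends at least two scalars per iteration in each direction of this edge.*

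Theorems 1–3 are proved in Section 7.

### 4.2. Algorithm Based on Tours

A gradient step for $\frac12\|Ax-b\|^2$ must distribute $x_j$ to $N_j$ and collect the $j$-th part of the gradient from $N_j$. We let one circulating vector do both. Passing an iterate from agent to agent goes back to Kaczmarz [17], and the momentum term is due to Polyak [18].

First, each agent with $A^{(i)}\ne0$ divides its equations by $\sqrt{\Delta+1}\,\|A^{(i)}\|$. In this subsection and in Section 5, $A$ and $b$ denote the scaled data. Then

$$\|A\|\le1,\qquad \sum_{i,j}\|A_{ij}^Tr_i\|^2\le\frac{\|r\|^2}{\Delta+1}\quad\text{for all }r.\tag{2}$$

For each $j$, partition $N_j$ into the least possible number $p_j$ of vertex-disjoint paths of $\mathcal H$, and orient them. Fix $\delta\in(0,1]$ and put

$$\alpha=\tfrac56,\qquad\beta=1-\delta,\qquad\epsilon=\tfrac\delta7.$$

The $j$-th agent stores $x^{(j)}(k)$ and four vectors $w_j(k),\dots,w_j(k-3)\in\mathbb R^d$, all initially zero. Let $r_j(k)=A^{(j)}x^{(j)}(k)-b_j$. Iteration $k$ consists of the following steps for all $j$.

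1) The $j$-th agent sends $w_j(k)$ to the first agent of each of its paths. Each agent $i$ on a path stores the vector it receives as $x_j^{(i)}(k+1)$, adds $\epsilon A_{ij}^Tr_i(k)$, and forwards the sum. The last agent forwards it to $j$.

2) The $j$-th agent subtracts $w_j(k)$ from each returned vector, sums the differences, divides by $\epsilon$, and adds $A_{jj}^Tr_j(k)$. The result is $(A^Tr(k))_j$. It then sets $x_j^{(j)}(k+1)=w_j(k)$ and

$$w_j(k+1)=w_j(k-1)-\alpha\,(A^Tr(k))_j+\beta\big(w_j(k-1)-w_j(k-3)\big).\tag{3}$$

**Theorem 4.** *For every $\delta\in(0,1]$, this algorithm is regular and has cost $d\big(2|E|+\sum_jp_j\big)$. If $A\neq0$ and $Ax=b$ has solutions, the estimates converge to the minimum norm solution. Their error $e(k)$ satisfies*

$$\limsup_{k\to\infty}\|e(k)\|^{1/k}\le1-\frac18\min\Big\{\delta,\frac{\sigma^2}{\delta}\Big\},\tag{4}$$

*where $\sigma$ is the least nonzero singular value of $A$.*

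*Proof.* A path with $h$ vertices uses $h+1$ vector messages, which gives the cost. Write $l\prec_ji$ if $l$ precedes $i$ on a path of $j$. Then

$$x_j^{(i)}(k+1)=w_j(k)+\epsilon\sum_{l\prec_ji}A_{lj}^Tr_l(k),\tag{5}$$

and hence

$$r(k+1)=Aw(k)-b+\epsilon Qr(k),\qquad (Qr)_i=\sum_{j\in N_i}\sum_{l\prec_ji}A_{ij}A_{lj}^Tr_l.\tag{6}$$

By (2) and the Cauchy–Schwarz inequality,

$$|\tilde r^TQr|\le\sum_j\Big(\sum_{i\in N_j}\|A_{ij}^T\tilde r_i\|\Big)\Big(\sum_{l\in N_j}\|A_{lj}^Tr_l\|\Big)\le\frac{\Delta}{\Delta+1}\|\tilde r\|\|r\|,$$

so $\|Q\|\le1$.

The minimum norm solution gives a fixed point, and the error obeys the iteration with $b=0$. Let $\mathcal U$ be the subspace of states whose four stored vectors $w$ lie in the range of $A^T$. It is invariant and contains the initial error. It is the whole state space if $A$ is nonsingular. It suffices to prove that every eigenvalue $z$ on $\mathcal U$ with $\varrho:=|z|^2>1-\delta/4$ satisfies

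$$\varrho\le1-\frac{5\sigma^2}{12\delta}.\tag{7}$$

This gives (4). It also gives regularity, since the local matrices are continuous for $A^{(i)}\ne0$.

Consider the complex trajectory $w(k)=z^kw$, $r(k)=z^kr$ of an eigenvector. With $\omega=1+\beta-z^2-\beta z^{-2}$, equations (3) and (6) read

$$\omega w=\alpha zA^Tr,\qquad (zI-\epsilon Q)r=Aw.\tag{8}$$

If $r=0$, then $Aw=0$, so $w=0$, and the eigenvector vanishes by (5). We may therefore assume $\|r\|=1$. Eliminating $w$ from (8) and multiplying by $r^*$ gives

$$\omega=\frac{\alpha\|A^Tr\|^2}{1-\eta},\qquad\eta=\epsilon z^{-1}r^*Qr.$$

As $|z|^2>3/4$, we have $|\eta|\le\epsilon/|z|\le\delta/6$. By (8), $r$ is within distance $1/6$ of the range of $A$, so $\frac{35}{36}\sigma^2\le\|A^Tr\|^2\le1$. Also, $\frac67\le\operatorname{Re}\frac1{1-\eta}\le\frac65$. Thus,

$$\tfrac{25}{36}\sigma^2\le\operatorname{Re}\omega\le1,\qquad|\operatorname{Im}\omega|\le\tfrac\delta5\operatorname{Re}\omega.\tag{9}$$

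Let $\theta$ be the argument of $z^2$ and let $\gamma=\varrho-\beta/\varrho$. We have $\beta/\varrho\le1-3\delta/4$, so $\gamma\ge\delta/2$ and $\varrho+\beta/\varrho\le\gamma+2$. Moreover,

$$\operatorname{Re}\omega=1+\beta-(\varrho+\beta/\varrho)\cos\theta,\qquad|\operatorname{Im}\omega|=\gamma|\sin\theta|.$$

Since $\operatorname{Re}\omega\le1$, we have $\cos\theta\ge0$ and thus $1-\cos\theta\le\sin^2\theta$. Using (9),

$$
\begin{aligned}
\operatorname{Re}\omega-(1-\varrho)(1-\beta/\varrho)&=(\varrho+\beta/\varrho)(1-\cos\theta)\\
&\le\frac{\gamma+2}{\gamma^2}\cdot\frac{\delta^2}{25}(\operatorname{Re}\omega)^2\le\frac25\operatorname{Re}\omega .
\end{aligned}
$$

Hence $(1-\varrho)(1-\beta/\varrho)\ge\frac5{12}\sigma^2$. The second factor is positive, so $\varrho<1$. That factor is then at most $\delta$, and (7) follows. □

**Remark 2.** An iteration has $\nu\le\Delta+1$ rounds. A one-round algorithm of the same cost is obtained by running $\nu$ copies, staggered by one round. In each time step, every round is executed by exactly one copy. Storing the copies according to their current round makes the update time-invariant. The convergence factor becomes the $\nu$-th root of the original one.

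### 4.3. The Minimum Cost

Let $\mathsf C$ be the least cost of a regular algorithm, and let $c_i$ be the number of components of $\mathcal H-i$.

**Theorem 5.** *Under Assumption 1,*

$$d\Big(2|E|+\sum_ic_i\Big)\le\mathsf C\le d\Big(2|E|+\sum_ip_i\Big).\tag{10}$$

*For $d=1$, the lower bound holds for all universal algorithms. Furthermore:*

1) *If every $N_i$ is the vertex set of a path of $\mathcal H$, then $\mathsf C=d(2|E|+M)$.*
2) *If $\mathcal H=\mathcal G$ and every block is locally traceable or a cycle, then $\mathsf C$ equals the upper bound in (10). In particular, $\mathsf C=4d|E|$ on trees and triangle-free cacti.*

*Proof.* Summing Theorem 1 over $i$ and $B$ gives the lower bound, and Theorem 4 gives the upper bound. In case 1), $c_i=p_i=1$.

In case 2), every tour stays within one block, so we compare the bounds block by block. Consider a locally traceable block with $M'$ vertices and edge set $E'$. The tours send $d(2|E'|+M')$ scalars over it, and Theorem 1, applied to its vertices, requires this many. On a cycle block of length $\ell\ge4$, the tours send $4d\ell$ scalars, which Theorem 2 requires. □

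Case 1) covers every $\mathcal G$ if agents with a common neighbor may communicate. With $\mathcal H=\mathcal G$, it covers complete graphs and band graphs of half-bandwidth at least two, where $N_i$ is traversed in increasing order. It also covers triangulated surfaces, where the neighbors of a vertex form a path or a cycle.

**Remark 3.** Tours are not optimal on every graph. On a complete bipartite graph, each agent $i$ can learn $\sum_{j\in N_i}w_j(k)$ at a total cost of $2dM$. For each side, one agent on the other side collects the sum and passes it to one of its neighbors, which distributes it.

Let each $j$ then send $w_j(k)+\epsilon A_{ji}^Tr_j(k)$ to each neighbor $i$. The receiver stores this as $x_j^{(i)}(k+1)$ and recovers $(A^Tr(k))_i$ using the known sum. Now (6) holds with $Q_{ij}=A_{ij}A_{ji}^T$ for $j\in N_i$ and $Q_{ij}=0$ otherwise, and $\|Q\|\le1$ by (2). The proof of Theorem 4 applies, so $\mathsf C\le d(2|E|+2M)$, whereas tours cost $4d|E|$.

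## 5. Algorithm Comparison

Table 1 lists the costs for $\mathcal H=\mathcal G$. The approximated Newton-based algorithm of [1] costs twice as much as the gradient-based one.

Table 1: Scalars sent per iteration

| Network | Gradient-based [1] | Minimum $\mathsf C$, attained by (3) |
|---|---|---|
| Tree | $4d(M-1)$ | $4d(M-1)$ |
| Cycle, $M\ge4$ | $4dM$ | $4dM$ |
| Block pentadiagonal | $d(8M-12)$ | $d(5M-6)$ |
| Triangulated torus | $12dM$ | $7dM$ |
| Complete graph | $2dM(M-1)$ | $dM^2$ |

To compare rates, let the scaled matrix $A$ be nonsingular, and let $H$ be the Hessian of the penalty function in [1]. Evaluating its quadratic form on agreeing copies of a least singular vector gives $\lambda_{\min}(H)\le\sigma^2/2$. Its penalty terms give $\lambda_{\max}(H)\ge2$.

A convergent gradient step size is thus less than one, and the convergence factor is at least $1-\sigma^2/2$. The Newton-based iteration matrix is $(I-\hat D^{-1}H)^2$ with a block diagonal $\hat D\succeq I$, so its factor is at least $1-\sigma^2$.

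With $\delta=\sigma$, the factor in (4) is at most $1-\sigma/8$. An estimate of $\sigma$ within a constant factor gives the same order, and a wrong estimate never destroys convergence.

## 6. Conclusions

We showed that a universal linear algorithm must deliver to each agent more scalars than the states of its neighbors contain. For regular algorithms, the excess is at least the dimension of the agent's own state. The gradient-based algorithm of [1] therefore has minimum cost on radial networks. On triangulated and dense networks the minimum is smaller, and the proposed algorithm attains it.

The cost studied here is the communication per iteration. We do not claim optimal constants for the total communication needed to reach a given accuracy. The exact cost on the remaining graphs, including large square grids, is open.

## 7. Proofs of Theorems 1–3

All three theorems follow from one lemma about a cut. Let $S\subset V$, and let $q$ be the number of messages sent into $S$ from outside in one iteration. Let $1\le\kappa\le s$ and $\mathbb B=\{P\in\mathbb R^{\kappa\times\kappa}:\|P\|\le1\}$.

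**Lemma 2.** *Let $A(P,t)$, $P\in\mathbb B$, $t\in\{0,1\}$, be Laplacian sparse. Let $b$ be a fixed linear function of $c\in\mathbb R^s$ with $b_i=0$ for $i\in S$. Let $y\in\mathbb R^s$ be a fixed linear function of the parts of $x$ estimated by the agents in $S$. Assume the following.*

1) *The matrices in (1) depend only on $P$ for agents in $S$, and only on $t$ for the others.*
2) *$A(P,1)$ is nonsingular for every $P$, and its solution satisfies $y=c$.*
3) *If $P$ is nonsingular, so is $A(P,0)$, and its solution satisfies $c=\Lambda\operatorname{diag}(P,I_{s-\kappa})\Lambda'y$ with fixed invertible $\Lambda,\Lambda'$.*

*Then $q\ge s+1$ for a universal algorithm. If the algorithm is regular and the matrices of the agents in $S$ are continuous on $\mathbb B$, then $q\ge s+\kappa$.*

*Proof.* Consider a nonsingular member of the family. For real $z\ge1$, form the equations

$$
\begin{aligned}
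(zI-F_i)\xi_i-G_iu_i&=\big(K_i+(z-1)Z_i\big)b_i,\\
m_i-C_i\xi_i-D_iu_i&=J_ib_i,
\end{aligned}\qquad i\in V,\tag{11}
$$

whose unknowns are all internal states and all messages. Write the right side as $\mathcal Bc$. The coefficient matrix satisfies

$$\mathcal M=\begin{pmatrix}zI-F&-G\\-C&I-D\end{pmatrix},\qquad\det\mathcal M=\det(zI-\mathcal F).$$

For $z>1$, the condition $\rho(\mathcal F)\le1$ gives $\det\mathcal M>0$. In this case, (11) is solved by the Abel means $(1-z^{-1})\sum_{k\ge0}z^{-k}(\cdot)(k)$ of the trajectory of (1). For a regular algorithm, $\mathcal M$ is also invertible at $z=1$, where (11) describes the limit of the trajectory.

Let $\mathcal E$ map the unknowns to the estimate of $y$ formed in $S$, and put $T=\mathcal E\mathcal M^{-1}\mathcal B$. By Abel's theorem, $T$ tends to the exact solution map $c\mapsto y$ as $z\downarrow1$. For a regular algorithm, $T$ equals that map at $z=1$. Define

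$$\mathcal N=\begin{pmatrix}\mathcal M&-\mathcal B\\\mathcal E&0\end{pmatrix}
=\begin{pmatrix}I&0\\\mathcal E\mathcal M^{-1}&I\end{pmatrix}
\begin{pmatrix}\mathcal M&0\\0&T\end{pmatrix}
\begin{pmatrix}I&-\mathcal M^{-1}\mathcal B\\0&I\end{pmatrix}.\tag{12}$$

Let $a$ be the number of state coordinates in $S$ plus the number of messages sent by agents in $S$. The $a$ equations (11) with $i\in S$ have zero right side. These equations and the $s$ rows of $\mathcal E$ involve only those $a$ unknowns and the $q$ incoming messages. By assumption 1), fixed permutations of the rows and columns bring $\mathcal N$ to the form

$$\mathcal N'=\begin{pmatrix}X(P)&0\\Y_t&Y_t'\end{pmatrix},\qquad X(P)\in\mathbb R^{(a+s)\times(a+q)}.\tag{13}$$

If $T$ is invertible, then so is $\mathcal N$. In that case $X(P)$ has full row rank, and $q\ge s$.

*Universal algorithms.* Take the four cases $P\in\{I,R_{e_1}\}$, $t\in\{0,1\}$. Pad the internal states with zero coordinates so that their dimensions agree in all four. By assumptions 2) and 3), the determinants of the four exact solution maps have a negative product. Fix $z>1$ so close to one that the same holds for the four matrices $T$. By (12), the four values of $\det\mathcal N$ have a negative product.

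If $q=s$, however, (13) gives $\det\mathcal N=\pm\det X(P)\det Y_t'$ with a fixed sign. The product of the four values is then a square. This contradiction proves $q\ge s+1$.

*Regular algorithms.* We may assume $\kappa\ge2$. Set $z=1$. By assumption 2), $X(P)$ has full row rank on all of $\mathbb B$. Its kernels form a vector bundle over the ball $\mathbb B$, which is trivial. Appending a continuous basis of the kernel to the pseudoinverse of $X(P)$ gives a continuous invertible $\Theta(P)$ with $X(P)\Theta(P)=(I\ \ 0)$.

Now let $t=0$. The matrix $Y_0'$ has full column rank, since $\mathcal N$ is invertible at $P=I$. Choose an invertible $\Omega$ with $\Omega Y_0'=\binom0I$. Then

$$\begin{pmatrix}I&0\\0&\Omega\end{pmatrix}\mathcal N'\begin{pmatrix}\Theta(P)&0\\0&I\end{pmatrix}
=\begin{pmatrix}I&0&0\\ *&W(P)&0\\ *&*&I\end{pmatrix},\tag{14}$$

where $W(P)$ is continuous and has order $q-s$.

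Restrict to $P=R_v$, where $\mathcal N$ is invertible. We deform the map $v\mapsto\mathcal N$ through invertible matrices in two ways.

First, shrink the starred blocks in (14) to zero, and deform $\Theta(R_v)$ to $\Theta(0)$ along $\Theta(\tau R_v)$. This shows that $\mathcal N$ is homotopic to $\operatorname{diag}(W(R_v),I)$, up to constant invertible factors on both sides.

Second, (12) shows that $\mathcal N$ is homotopic to $\operatorname{diag}(\mathcal M,T)$. Multiply $F$ and $G$ in $\mathcal M$ by $\tau\in[0,1]$. The determinant becomes $\det(I-\tau\mathcal F)\ne0$, and at $\tau=0$ the matrix is unit lower triangular. Hence $\mathcal M$ is homotopic to $I$. By assumption 3),

$$T=\Lambda'^{-1}\operatorname{diag}(R_v,I)\Lambda^{-1}.$$

Thus $\mathcal N$ is also homotopic to $\operatorname{diag}(R_v,I)$, up to constant invertible factors. Lemma 1 now gives $q-s\ge\kappa$. □

In the constructions below, every agent $l$ that is not mentioned holds the equation $x_l=0$. The equations not involving $c$ always express all of $x$ as a linear function of $y$. Hence $A(P,t)$ is nonsingular whenever the resulting map $y\mapsto c$ is invertible.

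*Proof of Theorem 1.* Let $S=V\setminus B$. All messages entering $S$ go from $B$ to $i$. Put $\Gamma=N_i\cap B$, $y=(x_j)_{j\in\Gamma}$, $s=dn_B$ and $\kappa=d$.

Choose $\bar A^{(i)}$ such that $\bar A_{ii}$ is invertible and the part $\bar A_{i\Gamma}$ multiplying $y$ has rank $d$. Such matrices are dense, so for a regular algorithm we can choose one in the open set of Definition 3. There is an invertible $U$ with $\bar A_{i\Gamma}=-\bar A_{ii}(I_d\ \ 0)U$. Obtain $A^{(i)}(P)$ by replacing this part with

$$-\bar A_{ii}\,(I_d-\mu P\ \ \ 0)\,U.$$

Here $\mu\in(0,1)$ is small enough, in the regular case, to stay in the open set. With $b_i=0$, the $i$-th agent's equations give $x_i=(I_d-\mu P\ \ \ 0)Uy$.

The agents in $\Gamma$ hold the block rows of

$$y-(1-t)\,U^{-1}\binom{I_d}{0}x_i=c.$$

The row of $j\in\Gamma$ involves only $x_j$ and $x_i$, so the system is Laplacian sparse. For $t=1$ we get $c=y$, and for $t=0$ we get $c=U^{-1}\operatorname{diag}(\mu P,I)Uy$. Lemma 2 proves both claims. □

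**Remark 4.** If $n_B=1$, then $y=U^{-1}(I-\mu P)^{-1}x_i$, so the $i$-th agent can estimate $y$ from its estimate of $x_i$. The proof of Lemma 2 allows $\mathcal E$ to depend continuously on $P$. On trees, the bounds of Theorem 1 therefore hold even if each agent has to learn only its own state.

*Proof of Theorem 2.* Label the cycle $1,\dots,\ell$. Since it is a block, deleting the edges $(\ell,1)$ and $(2,3)$ disconnects $\mathcal G$. Let $S$ be the side containing 1 and 2. Put $y=\binom{x_\ell}{x_3}$ and $s=\kappa=2d$.

Choose the rows of agents 1 and 2 in their open sets so that

$$\Phi=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad\Psi=\operatorname{diag}(A_{1\ell},A_{23})$$

are invertible. Replace $\Phi$ by $(\Phi^{-1}-\mu P)^{-1}$, with $\mu>0$ so small that this inverse exists and both rows stay in their open sets for all $P\in\mathbb B$. With $b_1=b_2=0$, we obtain

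$$\binom{x_1}{x_2}=-(\Phi^{-1}-\mu P)\Psi y.$$

For $4\le j<\ell$, the $j$-th agent holds $x_{j-1}-2x_j+x_{j+1}=0$. Then $x_3,\dots,x_\ell$ is an arithmetic progression, so

$$x_3=x_\ell+(\ell-3)(x_{\ell-1}-x_\ell),\qquad x_\ell=x_3+(\ell-3)(x_4-x_3).\tag{15}$$

For $t=1$, agents $\ell$ and 3 hold the two block rows of $y=c$. For $t=0$, they hold the two block rows of

$$\binom{x_1}{x_2}+\Phi^{-1}\Psi y=c.$$

To make these Laplacian sparse, we use (15) to substitute for $x_3$ in the first row and for $x_\ell$ in the second. For $t=0$, it follows that $c=\mu P\Psi y$.

By Lemma 2, the directed links $\ell\to1$ and $3\to2$ together carry at least $4d$ scalars. Sum this inequality over the $\ell$ rotations of the labels. Every directed link of the cycle occurs exactly once, which gives $4d\ell$. □

*Proof of Theorem 3.* Label the path $0,\dots,\ell$ with $\ell=2L+1$, so that the given edge is $(L,L+1)$. Let $S$ be the side containing 0. Put $y=x_1-x_0$ and $s=\kappa=1$.

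Agent 0 holds $x_0-(P-\ell)(x_1-x_0)=0$. Each interior agent $h$ holds $x_{h-1}-2x_h+x_{h+1}=0$. Hence $x_h=(P-\ell+h)y$ along the path. Agent $\ell$ holds $x_\ell-x_{\ell-1}=c$ for $t=1$ and $x_\ell=c$ for $t=0$. These give $c=y$ and $c=Py$, respectively.

No agent outside $S$ is within distance $L$ of agent 0, and no agent in $S$ is within distance $L$ of agent $\ell$. Thus assumption 1) of Lemma 2 holds, and this is the only locality property used in its proof. It follows that $q\ge2$. The other direction is symmetric. □
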